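\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{The convergence region of the preconditioned PDHG method on a given problem: a convexity criterion}
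\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned primal-dual hybrid gradient method (PrePDHG) solves $\min_x\max_y f(x)+\ip{Kx}{y}-g^*(y)$ with two symmetric, possibly indefinite, proximal matrices $M_1$ and $M_2$. The convergence condition of Ma, Cai, Jiang and Han has optimal constants, but on a given problem it can underestimate the admissible stepsizes by an arbitrarily large factor. We replace it by the strong convexity of the function
$\Phi(x,y)=3f(x)+g^*(y)+3\|x\|_{M_1}^2+\|y\|_{M_2}^2-3\ip{Kx}{y}$.
Here $f$ is any proper closed convex function, and $g^*$ is assumed to have a least Hessian, as it does when $g$ is a norm, a conic constraint, polyhedral, quadratic or separable. The new condition is exact for each such triple $(f,g,K)$: it describes the interior of the set of pairs $(M_1,M_2)$ for which PrePDHG is convergent and stable for all linear terms added to $f$ and $g^*$. For piecewise linear-quadratic problems it describes the set itself. We also prove an $o(1/\sqrt t)$ last-iterate rate for the KKT residual under this condition. For general $g^*$ we give a sufficient and a necessary condition that differ by the factor $4/3$.
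\end{abstract}

\section{Introduction}

We study the saddle point problem
\begin{equation}\label{PD}\tag{PD}
\min_{x\in\R^n}\max_{y\in\R^m}\ \Lc(x,y):=f(x)+\ip{Kx}{y}-g^*(y),
\end{equation}
in which $K\in\R^{m\times n}$, the functions $f$ and $g$ are proper, closed and convex, and $g^*$ is the conjugate of $g$. Its primal form is $\min_x f(x)+g(Kx)$. The preconditioned primal-dual hybrid gradient method (PrePDHG) of Pock and Chambolle \cite{PC} is the following iteration, where $\|z\|_M^2:=\ip{z}{Mz}$ for any symmetric $M$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{PrePDHG for \eqref{PD}.} Fix symmetric $M_1\in\R^{n\times n}$ and $M_2\in\R^{m\times m}$. For $k\ge0$, compute
\begin{equation}\label{alg}
\begin{aligned}
x^{k+1}&=\argmin_x\ f(x)+\ip{Kx}{y^k}+\tfrac12\|x-x^k\|_{M_1}^2,\\
y^{k+1}&=\argmin_y\ g^*(y)-\ip{K(2x^{k+1}-x^k)}{y}+\tfrac12\|y-y^k\|_{M_2}^2.
\end{aligned}
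\end{equation}
\end{minipage}}
\medskip

The choice $M_1=\tau^{-1}I$, $M_2=\sigma^{-1}I$ gives PDHG, whose convergence for $\tau\sigma\|K\|^2<1$ is due to Chambolle and Pock \cite{CP}. The bound was raised to $4/3$ in \cite{HMXY,JZH,LY}. Other extrapolation parameters are treated in \cite{BUG,U}.

To compare the results for general $M_1$ and $M_2$, put
\[
\Mc_\rho(\Sigma_1,\Sigma_2):=\begin{pmatrix}\rho\,(M_1+\frac12\Sigma_1)&K^\tr\\ K&M_2+\frac12\Sigma_2\end{pmatrix},
\]
and let $\Sigma_f,\Sigma_{g^*}\succeq0$ be such that $f-\frac12\|\cdot\|_{\Sigma_f}^2$ and $g^*-\frac12\|\cdot\|_{\Sigma_{g^*}}^2$ are convex. Convergence was proved under $\Mc_1(0,0)\succ0$ in \cite{PC}, and under $\Mc_1(\Sigma_f,\Sigma_{g^*})\succ0$ by Jiang, Cai and Han \cite{JCH}. Ma, Cai, Jiang and Han \cite{MCJH} identified \eqref{alg} with an indefinite proximal ADMM and obtained the condition
\begin{equation}\label{old}
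\Mc_{4/3}(\Sigma_f,0)\succ0 .
\end{equation}
They showed by scalar examples that neither of the constants $4/3$ and $1/2$ can be increased. Recently Tapia-Riera, Castera and Papadakis \cite{TCP} obtained a bound of the same type in which scalar curvature moduli of both functions appear. Their result concerns weakly convex--strongly concave semi-algebraic problems with extrapolation in the dual variable, and it assumes bounded iterates and a large enough dual stepsize.

All these conditions see $f$ and $g^*$ only through a matrix or a modulus, and their tightness refers to the worst problem in a class. This leaves a question open: \emph{for the functions $f$ and $g$ at hand, which pairs $(M_1,M_2)$ make PrePDHG converge?} We ask that the pair should work whatever the linear data $q=(q_1,q_2)$ are in
\begin{equation}\label{PDq}\tag{PD$_q$}
\min_x\max_y\ f(x)+\ip{q_1}{x}+\ip{Kx}{y}-g^*(y)-\ip{q_2}{y},
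\end{equation}
whose primal form is $\min_x f(x)+\ip{q_1}{x}+g(Kx-q_2)$. The conditions of \cite{PC,JCH,MCJH} have this property. The answer is expressed through the function
\begin{equation}\label{Phi}
\Phi(x,y):=3f(x)+g^*(y)+3\|x\|_{M_1}^2+\|y\|_{M_2}^2-3\ip{Kx}{y}.
\end{equation}
Our contributions are the following.

Firstly, we prove that PrePDHG converges under either of two conditions (Theorem~\ref{thm:conv}).
\begin{itemize}
\item[(C1)] There is $\Sigma\succeq0$ such that $g^*-\frac12\|\cdot\|_\Sigma^2$ is convex, $B:=M_2+\frac12\Sigma\succ0$, and
\[
\Psi(x):=f(x)+\|x\|_{M_1}^2-\tfrac34\|Kx\|_{B^{-1}}^2\quad\text{is strongly convex.}
\]
\item[(C2)] The function $f(x)+g^*(y)+\|x\|_{M_1}^2+\|y\|_{M_2}^2-2\ip{Kx}{y}$ is strongly convex.
\end{itemize}
By a Schur complement, (C1) holds whenever $\Mc_{4/3}(\Sigma_f,\Sigma_{g^*})\succ0$, and this special case already contains the conditions of \cite{PC,JCH,MCJH}. The main point is that (C1) also admits an \emph{indefinite} $\Sigma_f$, while $f$ itself stays convex. This can enlarge the range of $\tau\sigma$ by an arbitrary factor over anything that semidefinite matrices $\Sigma_f,\Sigma_{g^*}$ can certify (Section~\ref{sec:gain}).

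Secondly, we show that the result is exact problem by problem (Theorem~\ref{thm:exact}). If $g^*$ has a least Hessian (Definition~\ref{def:least}), then (C1) says that $\Phi$ is strongly convex. Conversely, if $\Phi$ is not convex, then some \eqref{PDq} has a saddle point that is unstable for PrePDHG. Thus stability of all the linearized iterations, with a uniform margin, implies global convergence. In control theory such an implication is called the Kalman conjecture, and it fails for general discrete-time systems \cite{HCS}.

Thirdly, we prove an $o(1/\sqrt t)$ rate for the KKT residual of the last iterate under (C1) or (C2) (Theorem~\ref{thm:rate}). In \cite{MCJH}, condition \eqref{old} gives this rate for the best iterate, and the last-iterate rate requires $\Mc_1(\Sigma_f,0)\succ0$. For semidefinite programs with scalar stepsizes and $\tau\sigma\|K\|^2<4/3$, the last-iterate rate also follows from the averagedness shown in \cite[Proposition 4.2]{XJ}.

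We do not use ADMM. The proof rests on an inequality for three consecutive iterates, in which the convexity of $f$ and that of $\Psi$ are applied along different segments. Combining monotonicity inequalities at several time lags is the idea behind Zames--Falb multipliers \cite{ZF,LRP}, which guided our choice of weights. Lyapunov functions for PDHG that contain function values were used in \cite{BUG}.

Section~\ref{sec:pre} collects notation and facts about Hessians of convex functions. Section~\ref{sec:main} proves sufficiency, necessity and the rates. Section~\ref{sec:choices} evaluates the criterion on examples, and Section~\ref{sec:end} states what remains open.

\section{Notations and Preliminaries}\label{sec:pre}

We write $\ip{u}{v}_M=\ip{u}{Mv}$, $z=(x,y)$ and $[t]_+=\max\{t,0\}$. Note that $[t]_+\ge\theta t$ for all $\theta\in[0,1]$. A function $\varphi$ is \emph{supercoercive} if $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is \emph{piecewise linear-quadratic} if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two. The KKT residual of \eqref{PD} is
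\[
\Rc(z)=\max\{\dist(0,\partial f(x)+K^\tr y),\ \dist(0,\partial g^*(y)-Kx)\}.
\]

Let $\varphi$ be proper, closed and convex, and let $N$ be a symmetric matrix, possibly indefinite, such that $\varphi-\|\cdot\|_N^2$ is convex. The subgradient inequalities of these two functions give
\begin{equation}\label{sub}
\varphi(x')\ge\varphi(x)+\ip{a}{x'-x}+\big[\|x'-x\|_N^2\big]_+\qquad(a\in\partial\varphi(x)),
\end{equation}
and hence
\begin{equation}\label{mon}
\ip{a-a'}{x-x'}\ge2\big[\|x-x'\|_N^2\big]_+\qquad(a\in\partial\varphi(x),\ a'\in\partial\varphi(x')).
\end{equation}

Throughout the paper the subproblems of \eqref{alg} are assumed to be well posed, in the sense that
\begin{equation}\label{wp}
f+\tfrac12\|\cdot\|_{M_1}^2\quad\text{and}\quad g^*+\tfrac12\|\cdot\|_{M_2}^2\quad\text{are strongly convex.}
\end{equation}
Then one step of PrePDHG for \eqref{PDq} is a globally Lipschitz map $T_q$, whose fixed points are the saddle points. Assumption \eqref{wp} is automatic under (C1), under (C2), and when $\Phi$ is strongly convex. Indeed, $f+\|\cdot\|_{M_1}^2$ and $g^*+\|\cdot\|_{M_2}^2$ are then strongly convex, and we may average them with $f$ and $g^*$.

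For a proper closed convex $\varphi$, let $L_\varphi$ be the subspace parallel to the affine hull of $\dom\varphi$, and let $\Pi_\varphi$ be the orthogonal projector onto it. A symmetric matrix $H=\Pi_\varphi H\Pi_\varphi$ is the \emph{Hessian} of $\varphi$ at $\bar x\in\ri\dom\varphi$ if there is $\bar a\in\partial\varphi(\bar x)$ with
\begin{equation}\label{hess}
\sup_{a\in\partial\varphi(\bar x+\xi)}\|\Pi_\varphi(a-\bar a)-H\xi\|=o(\|\xi\|)\qquad(\xi\in L_\varphi,\ \xi\to0).
\end{equation}
By Alexandrov's theorem \cite[Theorem 13.51 and Corollary 13.42]{RW}, the Hessian exists at almost every point of $\ri\dom\varphi$, with respect to Lebesgue measure on the affine hull. Let $\Hc(\varphi)$ be the set of all Hessians of $\varphi$. They are positive semidefinite. The next fact is standard, and we include a proof.

\begin{lemma}\label{lem:hess}
Let $N$ be symmetric. If $\varphi-\frac12\|\cdot\|_N^2$ is convex, then $\|\xi\|_H^2\ge\|\xi\|_N^2$ for all $H\in\Hc(\varphi)$ and $\xi\in L_\varphi$. Conversely, if this inequality holds for the Hessian at almost every point, then $\varphi-\frac12\|\cdot\|_N^2$ is convex.
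\end{lemma}

\begin{proof}
The first claim follows from \eqref{mon} and \eqref{hess}. For the second, fix $\xi\in L_\varphi\setminus\{0\}$. By Fubini's theorem, on almost every line $x+\R\xi$ meeting $\ri\dom\varphi$, the right derivative of $t\mapsto\varphi(x+t\xi)$ has derivative at least $\|\xi\|_N^2$ almost everywhere in $\ri\dom\varphi$. The increment of a nondecreasing function is at least the integral of its derivative. So $\varphi-\frac12\|\cdot\|_N^2$ is convex along these lines, and by continuity on all of $\ri\dom\varphi$. Convexity extends to $\dom\varphi$ because $\varphi$ is continuous along segments in $\dom\varphi$ that start at a relative interior point \cite[Theorem 7.5]{R}.
\end{proof}

Put $L=L_f\times L_{g^*}$ and
\[
Q_{H,G}(\xi,\eta)=3\|\xi\|_{M_1+H/2}^2+\|\eta\|_{M_2+G/2}^2-3\ip{K\xi}{\eta}.
\]
This is the quadratic form of $\Mc_{4/3}(H,G)$ evaluated at $(-\frac32\xi,\eta)$. Lemma~\ref{lem:hess}, applied to $3f(x)+g^*(y)$, shows that for $\epsilon\ge0$
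\begin{equation}\label{PhiH}
\Phi-\epsilon\|\cdot\|^2\text{ is convex}\iff Q_{H,G}\ge\epsilon\|\cdot\|^2\text{ on }L\ \text{ for all }H\in\Hc(f),\ G\in\Hc(g^*).
\end{equation}
Again it suffices to test the Hessians at almost every point.

\begin{definition}\label{def:least}
A proper closed convex function $\varphi$ \emph{has a least Hessian} if the closure of $\Hc(\varphi)$ contains a matrix $\Sigma_0$ with $\Sigma_0\preceq G$ for all $G\in\Hc(\varphi)$.
\end{definition}

\begin{remark}\label{rem:least}
Every proper closed convex function of one variable has a least Hessian. So does $\psi+\frac12\|\cdot\|_S^2$, if $S\succeq0$ and $\psi$ is closed, convex, and affine on a nonempty relatively open subset of $\ri\dom\psi$; here $\Sigma_0=\Pi_\psi S\Pi_\psi$. The property passes to block separable sums. Hence $g^*$ has a least Hessian if $g$ is a norm or another support function, the indicator of a translated closed convex cone, polyhedral, convex quadratic, separable, or a block separable sum of such functions. This covers all four test problems of \cite{MCJH}.
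\end{remark}

\begin{lemma}\label{lem:equiv}
Condition {\rm(C1)} implies that $\Phi$ is strongly convex. The converse holds if $g^*$ has a least Hessian.
\end{lemma}

\begin{proof}
The first claim follows from
\[
\Phi(x,y)=3\Psi(x)+\|y-\tfrac32B^{-1}Kx\|_B^2+\big(g^*(y)-\tfrac12\|y\|_\Sigma^2\big).
\]
For the converse, let $\Sigma_0$ be the least Hessian of $g^*$. Passing to the limit in \eqref{PhiH} gives $\epsilon>0$ with $Q_{H,\Sigma_0}\ge2\epsilon\|\cdot\|^2$ on $L$ for all $H\in\Hc(f)$. Let $\Pi=\Pi_{g^*}$ and $\Sigma=\Sigma_0+t(I-\Pi)$ with $t\ge0$. By Lemma~\ref{lem:hess}, $g^*-\frac12\|\cdot\|_\Sigma^2$ is convex. For $\xi\in L_f$, $\eta\in\R^m$ and $\eta'=\eta-\Pi\eta$,
\[
Q_{H,\Sigma}(\xi,\eta)\ge Q_{H,\Sigma_0}(\xi,\Pi\eta)+\tfrac t2\|\eta'\|^2-\|\eta'\|\big(3\|K\|\|\xi\|+2\|M_2\|\|\eta\|\big).
\]
So for a large $t$, independent of $H$, we have $Q_{H,\Sigma}\ge\epsilon\|\cdot\|^2$ on $L_f\times\R^m$. Taking $\xi=0$ gives $B\succ0$. Taking $\eta=\frac32B^{-1}K\xi$ gives
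\[
\|\xi\|_{M_1+H/2}^2-\tfrac34\|K\xi\|_{B^{-1}}^2\ge\tfrac\epsilon3\|\xi\|^2\qquad(\xi\in L_f,\ H\in\Hc(f)).
\]
By Lemma~\ref{lem:hess}, $\Psi$ is strongly convex.
\end{proof}

\section{The Preconditioned PDHG and its Convergence Region}\label{sec:main}

Let $z^k=(x^k,y^k)$ be generated by \eqref{alg}, and put $\Delta^k=(u^k,v^k):=z^k-z^{k-1}$. For $k\ge1$ the optimality conditions of the subproblems are
\begin{equation}\label{opt}
a^k:=-K^\tr y^{k-1}-M_1u^k\in\partial f(x^k),\qquad
b^k:=Kx^k+Ku^k-M_2v^k\in\partial g^*(y^k).
\end{equation}
Thus
\begin{equation}\label{ppa}
\begin{pmatrix}a^k+K^\tr y^k\\ b^k-Kx^k\end{pmatrix}=-P\Delta^k,
\qquad P:=\begin{pmatrix}M_1&-K^\tr\\-K&M_2\end{pmatrix}.
\end{equation}
The matrix $P$ may be indefinite. Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f,g,K,M_1,M_2$, and not on $k$, on $z^0$ or on the choice of a saddle point.

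\subsection{Descent of the Increments}

The first lemma is the step that allows an indefinite curvature matrix.

\begin{lemma}\label{lem:three}
Let $\varphi$ be proper, closed and convex, and let $N$ be symmetric with $\varphi-\|\cdot\|_N^2$ convex. Let $s^k\in\partial\varphi(p^k)$ for $k\ge1$. For $k\ge2$ put $h^k=p^k-p^{k-1}$ and
\[
S_k=\varphi(p^{k-1})-\varphi(p^k)+\ip{s^k}{h^k}-\tfrac12\|h^k\|_N^2,\qquad
J_k=\tfrac12\big[\|h^{k+1}+h^k\|_N^2\big]_+ .
\]
Then, for $k\ge2$ and with $\xi=h^{k+1}-h^k$,
\begin{gather}
0\le S_k\le\ip{s^k-s^{k-1}}{h^k}-\tfrac12\|h^k\|_N^2,\label{Sb}\\
J_k\ge\tfrac12\|h^{k+1}\|_N^2-\|N\|\,\|\xi\|\,(\|h^{k+1}\|+\|\xi\|),\label{Jb}\\
S_{k+1}-S_k+J_k+\ip{\xi}{h^{k+1}}_N\le\ip{s^{k+1}-s^k}{h^{k+1}}.\label{three}
\end{gather}
\end{lemma}

\begin{proof}
The lower bound in \eqref{Sb} follows from \eqref{sub} at $p^k$, and the upper bound from the subgradient inequality at $p^{k-1}$. Inequality \eqref{Jb} follows by expanding
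\[
J_k\ge\tfrac18\|h^{k+1}+h^k\|_N^2=\tfrac12\|h^{k+1}-\tfrac12\xi\|_N^2 .
\]

Now let $\bar p=\frac12(p^{k+1}+p^{k-1})$, so that $\bar p-p^k=\xi/2$. Midpoint convexity of $\varphi$ and of $\varphi-\|\cdot\|_N^2$ gives
\[
\varphi(p^{k+1})+\varphi(p^{k-1})\ge2\varphi(\bar p)+J_k .
\]
By \eqref{sub}, $2\varphi(\bar p)\ge2\varphi(p^k)+\ip{s^k}{\xi}+\frac12\|\xi\|_N^2$. With $r_k=S_k+\frac12\|h^k\|_N^2$ we therefore have
\begin{align*}
\ip{s^{k+1}-s^k}{h^{k+1}}&=r_{k+1}-r_k+\varphi(p^{k+1})+\varphi(p^{k-1})-2\varphi(p^k)-\ip{s^k}{\xi}\\
&\ge r_{k+1}-r_k+J_k+\tfrac12\|\xi\|_N^2 .
\end{align*}
This is \eqref{three}, because $\|h^{k+1}\|_N^2-\|h^k\|_N^2+\|\xi\|_N^2=2\ip{\xi}{h^{k+1}}_N$.
\end{proof}

The constant $4/3$ comes from the following identity.

\begin{lemma}\label{lem:id}
On a real inner product space, the quadratic form
\[
V(w,v,\zeta)=\tfrac98\|w\|^2-2\ip wv+\tfrac32\|v\|^2+\ip v\zeta+\tfrac34\|\zeta\|^2
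\]
is positive definite. If $w_+=w+\omega$ and $v_+=v+\omega-\zeta_+$, then
\begin{multline}\label{id}
\tfrac94\ip{\omega}{w_+}+3\ip{w_+}{v}-\ip{w_++\zeta_+}{v_+}-\tfrac12\ip{w_++w+\zeta_++\zeta}{v_++v}\\
=V(w_+,v_+,\zeta_+)-V(w,v,\zeta)+\tfrac18\|\omega-2\zeta\|^2+\tfrac14\|\zeta_++\zeta\|^2 .
\end{multline}
\end{lemma}

\begin{proof}
We have $V=\frac98\|w-\frac89v\|^2+\frac34\|\zeta+\frac23v\|^2+\frac5{18}\|v\|^2$. After substituting for $w_+$ and $v_+$, both sides of \eqref{id} expand to
\[
\ip{w}{\tfrac14\omega+2\zeta_+}+\ip{v}{\omega-2\zeta_+-\zeta}+\tfrac34\|\omega\|^2+\tfrac32\|\zeta_+\|^2-\tfrac12\ip{\zeta}{\omega-\zeta_+}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:E}
Assume {\rm(C1)} or {\rm(C2)}. There are numbers $E_k$, $k\ge2$, with
\begin{equation}\label{E}
c\|\Delta^k\|^2\le E_k\le C\big(\|\Delta^k\|^2+\|\Delta^{k-1}\|^2\big),\qquad
E_{k+1}+c\|\Delta^{k+1}-\Delta^k\|^2\le E_k .
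\end{equation}
\end{lemma}

\begin{proof}
\emph{Case} (C1). Choose $\delta>0$ such that $\Psi-\delta\|\cdot\|^2$ is convex, and put
\[
A=\tfrac34K^\tr B^{-1}K+\delta I\succ0,\qquad N=A-M_1 .
\]
Then $f-\|\cdot\|_N^2=\Psi-\delta\|\cdot\|^2$ is convex. Apply Lemma~\ref{lem:three} with $(\varphi,p^k,s^k)=(f,x^k,a^k)$. Since $a^{k+1}-a^k=-K^\tr v^k-M_1(u^{k+1}-u^k)$, inequality \eqref{three} becomes
\begin{equation}\label{X}
S_{k+1}-S_k+J_k+\ip{u^{k+1}-u^k}{u^{k+1}}_A+\ip{Ku^{k+1}}{v^k}\le0 .
\end{equation}
For the dual block, define
\[
w^k=B^{-1}Ku^k,\qquad\zeta^k=(w^k-w^{k-1})-(v^k-v^{k-1}),\qquad\bar v^k=v^k+v^{k-1}.
\]
From \eqref{opt} and $M_2=B-\frac12\Sigma$ we obtain, for $k\ge2$,
\[
(b^k-\Sigma y^k)-(b^{k-1}-\Sigma y^{k-1})=B(w^k+\zeta^k)-\tfrac12\Sigma\bar v^k .
\]
The operator $\partial g^*-\Sigma$ is monotone. We use this for the pairs $(y^{k+1},y^k)$ and $(y^{k+1},y^{k-1})$, together with $2\ip{p+p'}{p}_\Sigma\ge\|p\|_\Sigma^2-\|p'\|_\Sigma^2$. The result is
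\begin{align}
\tfrac14\|v^{k+1}\|_\Sigma^2-\tfrac14\|v^k\|_\Sigma^2-\ip{w^{k+1}+\zeta^{k+1}}{v^{k+1}}_B&\le0,\label{Y1}\\
\tfrac14\|\bar v^{k+1}\|_\Sigma^2-\tfrac14\|\bar v^k\|_\Sigma^2-\ip{w^{k+1}+w^k+\zeta^{k+1}+\zeta^k}{v^{k+1}+v^k}_B&\le0.\label{Y2}
\end{align}
Add \eqref{X}, \eqref{Y1} and \eqref{Y2} with weights $3$, $1$ and $\frac12$. We have $\ip{Ku^{k+1}}{v^k}=\ip{w^{k+1}}{v^k}_B$ and
\[
3\ip{u^{k+1}-u^k}{u^{k+1}}_A=\tfrac94\ip{w^{k+1}-w^k}{w^{k+1}}_B+3\delta\ip{u^{k+1}-u^k}{u^{k+1}} .
\]
Hence the terms containing $\ip\cdot\cdot_B$ are exactly the left side of \eqref{id} for this inner product. With $V$ formed from the same inner product, set
\[
E_k=3S_k+\tfrac{3\delta}2\|u^k\|^2+V(w^k,v^k,\zeta^k)+\tfrac14\|v^k\|_\Sigma^2+\tfrac18\|\bar v^k\|_\Sigma^2 .
\]
Dropping $J_k\ge0$, we get
\[
E_{k+1}+\tfrac{3\delta}2\|u^{k+1}-u^k\|^2+\tfrac18\|w^{k+1}-w^k-2\zeta^k\|_B^2+\tfrac14\|\zeta^{k+1}+\zeta^k\|_B^2\le E_k .
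\]
The first square controls $u^{k+1}-u^k$ and $w^{k+1}-w^k$. The second then controls $\zeta^k$, and the third controls $\zeta^{k+1}$. Since $v^{k+1}-v^k=w^{k+1}-w^k-\zeta^{k+1}$, the descent inequality in \eqref{E} follows. The bounds on $E_k$ follow from \eqref{Sb} and the positive definiteness of $V$.

\emph{Case} (C2). Let $\varphi(z)=f(x)+g^*(y)$. For some $\delta>0$ and $N=\delta I-P$, the function $\varphi-\|\cdot\|_N^2$ is convex. Apply Lemma~\ref{lem:three} with $p^k=z^k$ and $s^k=(a^k,b^k)$. By \eqref{ppa},
\[
\ip{s^{k+1}-s^k}{\Delta^{k+1}}=-\ip{\Delta^{k+1}-\Delta^k}{\Delta^{k+1}}_P .
\]
For $E_k=S_k+\frac\delta2\|\Delta^k\|^2$, inequality \eqref{three} therefore reads
\begin{equation}\label{Z}
E_{k+1}+J_k+\tfrac\delta2\|\Delta^{k+1}-\Delta^k\|^2\le E_k .
\end{equation}
The bounds on $E_k$ again follow from \eqref{Sb}.
\end{proof}

\subsection{Global Convergence}

Lemma~\ref{lem:E} does not involve a saddle point. We now use it to absorb the terms of the wrong sign in the usual estimate for the distance to a saddle point.

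\begin{lemma}\label{lem:U}
Assume {\rm(C1)} or {\rm(C2)}, and let $z^\star$ be a saddle point of \eqref{PD}. There are numbers $U_k$, $k\ge2$, with
\begin{gather}
c\|z^k-z^\star\|^2\le U_k\le C\big(\|z^k-z^\star\|^2+\|\Delta^k\|^2+\|\Delta^{k-1}\|^2\big),\label{U1}\\
U_{k+1}+c\|\Delta^{k+1}\|^2\le U_k.\label{U2}
\end{gather}
\end{lemma}

\begin{proof}
It is enough to find $W_k$ that obeys the upper bound in \eqref{U1} and
\begin{align}
W_{k+1}-W_k&\le-c\|\Delta^{k+1}\|^2+C\|\Delta^{k+1}-\Delta^k\|^2,\label{W1}\\
W_k&\ge c\|z^k-z^\star\|^2-C\|\Delta^k\|^2.\label{W2}
\end{align}
By \eqref{E}, we can then take $U_k=W_k+\Lambda E_k$ with a large constant $\Lambda$.

Write $(e^k,d^k)=z^k-z^\star$, $D_k=\frac12\|z^k-z^\star\|_P^2$, and
\[
\alpha_k=\ip{a^k+K^\tr y^\star}{e^k}\ge0,\qquad\beta_k=\ip{b^k-Kx^\star}{d^k}\ge0 .
\]
By \eqref{ppa},
\begin{equation}\label{basic}
\alpha_k+\beta_k=-\ip{\Delta^k}{z^k-z^\star}_P=D_{k-1}-D_k-\tfrac12\|\Delta^k\|_P^2 .
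\end{equation}
In each case we keep the notation from the proof of Lemma~\ref{lem:E}.

\emph{Case} (C1). Let
\[
W_k=D_k+\tfrac12\|d^k\|_\Sigma^2+S_k+\tfrac12\|u^k\|_A^2 .
\]
The upper bound follows from \eqref{Sb}. Since $\Sigma\succeq0$,
\[
\beta_{k+1}\ge\|d^{k+1}\|_\Sigma^2\ge\tfrac12\|d^{k+1}\|_\Sigma^2-\tfrac12\|d^k\|_\Sigma^2+\tfrac14\|v^{k+1}\|_\Sigma^2 .
\]
Insert this and $\alpha_{k+1}\ge0$ into \eqref{basic} at index $k+1$, and add \eqref{X}. Using $2\ip{u^{k+1}-u^k}{u^{k+1}}_A\ge\|u^{k+1}\|_A^2-\|u^k\|_A^2$, we find
\[
W_{k+1}-W_k\le-\tfrac12\|u^{k+1}\|_{M_1}^2-J_k-\tfrac12\|v^{k+1}\|_B^2+\ip{Ku^{k+1}}{v^{k+1}-v^k}.
\]
Since $M_1+N=A\succ0$ and $B\succ0$, \eqref{Jb} and Young's inequality give \eqref{W1}.

Next, the formula for $a^k$ in \eqref{opt} shows that
\[
-\ip{Ke^k}{d^k}=\alpha_k+\ip{M_1u^k-K^\tr v^k}{e^k},
\]
and $\alpha_k\ge\frac12\|e^k\|_N^2$ by \eqref{mon}. As $M_2+\Sigma\succeq B$ and $S_k\ge0$, it follows that
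\[
W_k\ge\tfrac12\|e^k\|_A^2+\tfrac12\|d^k\|_B^2+\ip{M_1u^k-K^\tr v^k}{e^k}.
\]
Young's inequality gives \eqref{W2}.

\emph{Case} (C2). Let $W_k=D_k+\alpha_k+\beta_k+E_k$. The upper bound follows from \eqref{basic} and \eqref{E}. By \eqref{basic} and \eqref{Z},
\[
W_{k+1}-W_k\le-\tfrac12\|\Delta^{k+1}\|_P^2-J_k .
\]
Since $P+N=\delta I$, \eqref{Jb} gives \eqref{W1}. By \eqref{mon}, $\alpha_k+\beta_k\ge\frac12\|z^k-z^\star\|_N^2$, so $W_k\ge\frac\delta2\|z^k-z^\star\|^2$.
\end{proof}

\begin{theorem}\label{thm:conv}
Assume {\rm(C1)} or {\rm(C2)}, and suppose that \eqref{PD} has a saddle point. Then PrePDHG converges to a saddle point from every $z^0$. Moreover, for every saddle point $z^\star$,
\begin{equation}\label{stab}
\sup_{k\ge0}\|z^k-z^\star\|^2+\sum_{k\ge1}\|\Delta^k\|^2\le C\|z^0-z^\star\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The map $T_0$ is Lipschitz and fixes $z^\star$. Hence $\|z^k-z^\star\|\le C\|z^0-z^\star\|$ for $k\le2$, and $U_2\le C\|z^0-z^\star\|^2$. Summing \eqref{U2} and using \eqref{U1} gives \eqref{stab}.

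So $\{z^k\}$ is bounded and $\Delta^k\to0$. Let $z^{k_j}\to z^\infty$. By continuity $T_0z^\infty=z^\infty$, so $z^\infty$ is a saddle point. Apply \eqref{stab} with this saddle point and the initial point $z^{k_j}$. This gives $\sup_{k\ge k_j}\|z^k-z^\infty\|^2\le C\|z^{k_j}-z^\infty\|^2\to0$.
\end{proof}

\subsection{Exactness of the Condition}

A saddle point is \emph{stable} if, for every $\epsilon>0$, all PrePDHG sequences that start close enough to it stay within distance $\epsilon$ of it. A \emph{two-cycle} is a pair $z\ne z'$ with $T_qz=z'$ and $T_qz'=z$.

\begin{definition}\label{def:region}
The \emph{convergence region} $\Cc=\Cc(f,g,K)$ is the set of symmetric pairs $(M_1,M_2)$ that satisfy \eqref{wp} and have the following property. For every $q$ such that \eqref{PDq} has a saddle point, PrePDHG converges from every initial point, and every saddle point is stable.
\end{definition}

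The next lemma holds for all $f$ and $g$. The obstruction is an eigenvalue that crosses $-1$, as in the bilinear and quadratic examples of \cite{LY,MCJH}.

\begin{lemma}\label{lem:nec}
Assume \eqref{wp}.
\begin{itemize}
\item[\rm(a)] If $\Phi$ is not convex, then some \eqref{PDq} has an unstable saddle point.
\item[\rm(b)] If $\Phi-\ip\ell\cdot$ has two distinct minimizers for some $\ell$, then they form a two-cycle for some \eqref{PDq}. If $\Phi$ is also convex, their midpoint is a saddle point of that problem.
\item[\rm(c)] If $f$, $g^*$ and $\Phi$ are supercoercive and $\Phi$ is not convex, then some \eqref{PDq} has both a saddle point and a two-cycle.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{PhiH}, there are points $\bar x,\bar y$ with Hessians $H,G$ such that $Q_{H,G}$ takes a negative value on $L$. Let $\bar a\in\partial f(\bar x)$ and $\bar b\in\partial g^*(\bar y)$ be as in \eqref{hess}. Put $q_1=-\bar a-K^\tr\bar y$ and $q_2=K\bar x-\bar b$. Then $\bar z=(\bar x,\bar y)$ is a saddle point of \eqref{PDq}, and $T_q$ takes its values in $\bar z+L$.

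In the rest of this part, $M_1$, $M_2$ and $K$ stand for their compressions to $L_f$ and $L_{g^*}$. By \eqref{wp} and Lemma~\ref{lem:hess}, $H+M_1$ and $G+M_2$ are positive definite on these spaces. Project the optimality conditions of \eqref{alg} onto $L$, and use \eqref{hess} and the Lipschitz continuity of $T_q$. This shows that the restriction of $T_q$ to $\bar z+L$ is differentiable at $\bar z$, with derivative $T':(\xi,\eta)\mapsto(\xi^+,\eta^+)$ given by
\begin{equation}\label{lin}
(H+M_1)\xi^+=M_1\xi-K^\tr\eta,\qquad(G+M_2)\eta^+=M_2\eta+K(2\xi^+-\xi).
\end{equation}
For $s\in[0,1]$ consider the symmetric operator on $L$
\[
\Gamma(s)=\begin{pmatrix}H+(1+s)M_1&-\sqrt{s(2+s)}\,K^\tr\\-\sqrt{s(2+s)}\,K&G+(1+s)M_2\end{pmatrix}.
\]
We have $\Gamma(0)\succ0$, and the quadratic form of $\Gamma(1)$ at $(\sqrt3\,\xi,\eta)$ is $2Q_{H,G}(\xi,\eta)$. So $\Gamma(s)$ has a null vector $(\xi_0,\eta_0)\ne0$ for some $s\in(0,1)$. Then \eqref{lin} holds with
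\[
(\xi^+,\eta^+)=(\sqrt s\,\xi_0,\sqrt{2+s}\,\eta_0),\qquad(\xi,\eta)=-s\,(\xi^+,\eta^+).
\]
Thus $T'$ has the eigenvalue $-1/s<-1$.

Instability follows by the usual cone argument. Split $L=L_1\oplus L_2$ into the spectral subspaces of $T'$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $\lambda>\mu>1$ with $\|T'h_1\|\ge\lambda\|h_1\|$ on $L_1$ and $\|T'h_2\|\le\mu\|h_2\|$ on $L_2$. Let $h=h_1+h_2$ be small with $\|h_2\|\le\|h_1\|$. Then both components of $T_q(\bar z+h)-\bar z-T'h$ have norm at most $\frac{\lambda-\mu}2\|h_1\|$. So the next iterate lies in the same cone, and $\|h_1\|$ grows at least by the factor $\frac{\lambda+\mu}2>1$. Every sequence that starts in the cone with $h\ne0$ therefore leaves a fixed neighborhood of $\bar z$.

(b) Every minimizer $z=(x,y)$ of $\Phi-\ip\ell\cdot$ satisfies
\[
\tfrac13\ell_1-2M_1x+K^\tr y\in\partial f(x),\qquad\ell_2-2M_2y+3Kx\in\partial g^*(y).
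\]
For two minimizers $z,z'$, put
\[
q_1=-\tfrac13\ell_1+M_1(x+x')-K^\tr(y+y'),\qquad q_2=-\ell_2+M_2(y+y')-K(x+x').
\]
Adding $q_1$ and $q_2$ to the two inclusions gives
\[
-K^\tr y'-M_1(x-x')\in\partial f(x)+q_1,\qquad K(2x-x')-M_2(y-y')\in\partial g^*(y)+q_2 .
\]
This says $T_qz'=z$. Since $q$ depends on $z,z'$ only through $z+z'$, also $T_qz=z'$. If $\Phi$ is convex, the midpoint $\bar z$ is a minimizer too. The pair $(\bar z,\bar z)$ gives the same $q$, so $T_q\bar z=\bar z$.

(c) Since $\Phi$ is proper, lower semicontinuous and supercoercive, its convex hull $\conv\Phi$ is proper and closed. Moreover, every $z\in\dom\Phi$ is a convex combination $\sum\lambda_iz_i$, with $\lambda_i>0$, such that $\conv\Phi(z)=\sum\lambda_i\Phi(z_i)$ \cite[Corollary 3.47]{RW}.

There is $z\in\ri\dom\Phi$ with $\conv\Phi(z)<\Phi(z)$. Otherwise $\Phi$ would be convex on $\ri\dom\Phi$, and hence everywhere, as in Lemma~\ref{lem:hess}. For this $z$ the points $z_i$ are not all equal. For $\ell\in\partial(\conv\Phi)(z)$ they all minimize $\Phi-\ip\ell\cdot$, so (b) gives a two-cycle. Finally, $f^*$ and $g$ are finite everywhere, so every \eqref{PDq} has a saddle point by Fenchel duality \cite[Corollary 31.2.1]{R}.
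\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:exact}
Let $f$ and $g$ be proper, closed and convex, and suppose that $g^*$ has a least Hessian.
\begin{itemize}
\item[\rm(a)] For all symmetric $M_1$ and $M_2$,
\[
\Phi\text{ is strongly convex}\ \Longrightarrow\ (M_1,M_2)\in\Cc\ \Longrightarrow\ \Phi\text{ is convex}.
\]
The interior of $\Cc$ consists exactly of the pairs for which $\Phi$ is strongly convex.
\item[\rm(b)] If $f$ and $g^*$ are piecewise linear-quadratic, then $(M_1,M_2)\in\Cc$ if and only if $\Phi$ is strongly convex.
\item[\rm(c)] If $f$, $g^*$ and $\Phi$ are supercoercive, the necessity statements do not require stability. That is, convergence for all $q$ and all initial points implies that $\Phi$ is convex, and strongly convex in case {\rm(b)}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\Phi$ is strongly convex, then (C1) holds by Lemma~\ref{lem:equiv}. Linear terms do not affect (C1), so Theorem~\ref{thm:conv} applies to every \eqref{PDq} with a saddle point, and \eqref{stab} gives stability. The second implication is Lemma~\ref{lem:nec}(a).

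Strong convexity of $\Phi$ is an open condition on $(M_1,M_2)$. Conversely, if $(M_1,M_2)$ is interior to $\Cc$, then $(M_1-\epsilon I,M_2-\epsilon I)\in\Cc$ for some $\epsilon>0$. Hence $\Phi-3\epsilon\|x\|^2-\epsilon\|y\|^2$ is convex.

(b) Suppose that $\Phi$ is convex but not strongly convex. Almost every point of $\dom\Phi$ lies in the relative interior of one of finitely many polyhedra of dimension $\dim L$ on which $\Phi$ is quadratic. By \eqref{PhiH}, one of these quadratics has zero curvature in some nonzero direction of $L$. So $\Phi$ is affine on a nondegenerate segment in $\ri\dom\Phi$. If $\ell$ is a subgradient of $\Phi$ at its midpoint, both endpoints minimize $\Phi-\ip\ell\cdot$. By Lemma~\ref{lem:nec}(b), some \eqref{PDq} has a saddle point and a two-cycle. Hence $(M_1,M_2)\notin\Cc$.

(c) Use Lemma~\ref{lem:nec}(c) in place of Lemma~\ref{lem:nec}(a). The argument for (b) already produces a two-cycle.
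\end{proof}

\begin{remark}\label{rem:gap}
Theorem~\ref{thm:conv} and Lemma~\ref{lem:nec} still apply when $g^*$ has no least Hessian. Let $H$ and $G$ range over $\Hc(f)$ and $\Hc(g^*)$. By Lemma~\ref{lem:hess}, (C2) says that $\Mc_1(H,G)$ is uniformly positive definite on $L$, and this is sufficient for $(M_1,M_2)\in\Cc$. By \eqref{PhiH}, it is necessary that $\Mc_{4/3}(H,G)\succeq0$ on $L$.
\end{remark}

When only curvature matrices are known, we obtain the following worst-case statement, in which stability plays no role.

\begin{corollary}\label{cor:class}
Fix $K$, $M_1$, $M_2$ and $\Sigma_f,\Sigma_{g^*}\succeq0$ with $M_1+\Sigma_f\succ0$ and $M_2+\Sigma_{g^*}\succ0$. Consider all problems \eqref{PD} with a saddle point for which $f-\frac12\|\cdot\|_{\Sigma_f}^2$ and $g^*-\frac12\|\cdot\|_{\Sigma_{g^*}}^2$ are convex. PrePDHG converges on all of them, from all initial points, if and only if $\Mc_{4/3}(\Sigma_f,\Sigma_{g^*})\succ0$.
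\end{corollary}

\begin{proof}
The matrix condition implies (C1) with $\Sigma=\Sigma_{g^*}$. If it fails, take $f=\frac12\|\cdot\|_{\Sigma_f}^2$ and $g^*=\frac12\|\cdot\|_{\Sigma_{g^*}}^2$. Then $T_0$ is the linear map \eqref{lin}, and $\Gamma(s)$ is singular for some $s\in(0,1]$. The sequence started at an eigenvector for $-1/s\le-1$ does not converge.
\end{proof}

\subsection{Sublinear Convergence Rate}

\begin{theorem}\label{thm:rate}
Assume {\rm(C1)} or {\rm(C2)}, and let $z^\star$ be a saddle point of \eqref{PD}. Then for $t\ge1$
\[
\Rc(z^t)\le\|P\Delta^t\|\le\frac{C\|z^0-z^\star\|}{\sqrt t},\qquad\text{and}\qquad\|P\Delta^t\|=o(1/\sqrt t).
\]
For all $z=(x,y)\in\dom f\times\dom g^*$, with $(\bar x^t,\bar y^t)=\frac1t\sum_{k=1}^tz^k$,
\begin{align*}
\Lc(x^t,y)-\Lc(x,y^t)&\le\|P\Delta^t\|\,\|z^t-z\|,\\
\Lc(\bar x^t,y)-\Lc(x,\bar y^t)&\le\frac Ct\big(\|z^0-z^\star\|^2+\|z-z^\star\|^2\big).
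\end{align*}
\end{theorem}

\begin{proof}
By \eqref{E} and \eqref{stab}, the sequence $E_k$ is nonnegative and nonincreasing, and $\sum_{k\ge2}E_k\le C\|z^0-z^\star\|^2$. Hence $(t-1)E_t\le C\|z^0-z^\star\|^2$ and $tE_t\to0$. Together with $c\|\Delta^t\|^2\le E_t$ and \eqref{ppa}, this proves the first display for $t\ge2$. The case $t=1$ follows from \eqref{stab}.

By the subgradient inequalities and \eqref{ppa},
\[
\Lc(x^k,y)-\Lc(x,y^k)\le-\ip{\Delta^k}{z^k-z}_P=\tfrac12\|z^{k-1}-z\|_P^2-\tfrac12\|z^k-z\|_P^2-\tfrac12\|\Delta^k\|_P^2 .
\]
This gives the bound for the last iterate. For the averages, sum over $k\le t$, bound the remaining terms by \eqref{stab}, and apply Jensen's inequality. This last step is the residual-to-gap transfer of Dai and Yan \cite{DY}.
\end{proof}

\section{The Choices of $M_1$ and $M_2$ Revisited}\label{sec:choices}

In this section $M_1=\tau^{-1}I$ and $M_2=\sigma^{-1}I$ with $\tau,\sigma>0$.

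\subsection{Curvature in Both Functions}

If $f-\frac{\mu_1}2\|\cdot\|^2$ and $g^*-\frac{\mu_2}2\|\cdot\|^2$ are convex with $\mu_1,\mu_2\ge0$, Corollary~\ref{cor:class} gives convergence for
\[
\tau\sigma\|K\|^2<\frac43\Big(1+\frac{\tau\mu_1}2\Big)\Big(1+\frac{\sigma\mu_2}2\Big).
\]
Condition \eqref{old} lacks the last factor. The product has the same form as the bound of \cite{TCP}, but here neither function has to be strongly convex and $\sigma$ has no lower bound. For the lasso, where $f=\lambda\|\cdot\|_1$ and $g=\frac12\|\cdot-r\|^2$, the Hessians of $f$ and $g^*$ are $0$ and $I$. By Theorem~\ref{thm:exact}(b), the stepsizes lie in the convergence region exactly when $\tau\|K\|^2<\frac4{3\sigma}+\frac23$.

\subsection{Curvature that no Semidefinite Matrix Detects}\label{sec:gain}

Let $\nu>0$ and
\[
f(x)=\tfrac12(\nu|x_1|+|x_2|)^2,\qquad K=(1,\ 0),\qquad g=|\cdot| .
\]
Then $g^*$ is the indicator of $[-1,1]$, so $\Sigma_{g^*}=0$. Almost everywhere the Hessian of $f$ is one of the matrices $h_\pm h_\pm^\tr$, where $h_\pm=(\nu,\pm1)^\tr$. A positive semidefinite matrix below both has its range in $\R h_+\cap\R h_-=\{0\}$. Thus $\Sigma_f=0$ is the only semidefinite choice, and both \eqref{old} and Corollary~\ref{cor:class} give $\tau\sigma<4/3$.

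Parts (b) and (c) of Theorem~\ref{thm:exact} apply to this problem. By \eqref{PhiH} and the Sherman--Morrison formula, $\Phi$ is strongly convex if and only if
\[
\frac1\sigma>\frac34K\Big(\frac1\tau I+\frac12h_\pm h_\pm^\tr\Big)^{-1}K^\tr=\frac{3\tau}4\cdot\frac{2+\tau}{2+\tau+\tau\nu^2}.
\]
Hence PDHG converges for all $q$ and all initial points if and only if
\[
\tau\sigma<\frac43\Big(1+\frac{\tau\nu^2}{2+\tau}\Big).
\]
For each fixed $\tau$, the gain over $4/3$ is unbounded as $\nu\to\infty$.

A second example is the kinetic energy $f(x)=x_1^2/(2x_2)$ of dynamic optimal transport, restricted to $|x_1|\le x_2\le1$ and with $f(0)=0$. Its Hessians have rank one and varying range, so again $\Sigma_f=0$ is the only semidefinite choice. However,
\[
\|\xi\|_H^2=\frac1{x_2}\Big(\xi_1-\frac{x_1}{x_2}\xi_2\Big)^2\ge\tfrac12\xi_1^2-\xi_2^2 .
\]
So (C1) also holds when $\Mc_{4/3}(\diag(\frac12,-1),\Sigma_{g^*})\succ0$. Spare proximal weight in $x_2$ can thus compensate for missing weight in $x_1$.

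\section{Conclusions}\label{sec:end}

When $g^*$ has a least Hessian, the convexity of the single function $\Phi$ determines the convergence region of PrePDHG for the given $f$, $g$ and $K$, up to its boundary. For piecewise linear-quadratic problems the boundary is settled as well. The last-iterate rate $o(1/\sqrt t)$ holds in the whole interior of the region.

Three questions are not resolved here. If $g^*$ has no least Hessian, a gap between the constants $1$ and $4/3$ remains in Remark~\ref{rem:gap}, and we do not know whether strong convexity of $\Phi$ is sufficient. For functions that are not piecewise linear-quadratic, we have not decided which boundary points belong to $\Cc$. Finally, without supercoercivity, a nonconvex $\Phi$ is shown to produce an unstable saddle point, but not in general a nonconvergent sequence.

\begin{thebibliography}{99}\small
\bibitem{BUG} Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. Optimization Letters \textbf{20}, 503--520 (2026)
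\bibitem{CP} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision \textbf{40}, 120--145 (2011)
\bibitem{DY} Dai, S., Yan, M.: Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482 (2026)
\bibitem{HMXY} He, B., Ma, F., Xu, S., Yuan, X.: A generalized primal-dual algorithm with improved convergence condition for saddle point problems. SIAM Journal on Imaging Sciences \textbf{15}, 1157--1183 (2022)
\bibitem{HCS} Heath, W.P., Carrasco, J., de la Sen, M.: Second-order counterexamples to the discrete-time Kalman conjecture. Automatica \textbf{60}, 140--144 (2015)
\bibitem{JCH} Jiang, F., Cai, X., Han, D.: The indefinite proximal point algorithms for maximal monotone operators. Optimization \textbf{70}, 1759--1790 (2021)
\bibitem{JZH} Jiang, F., Zhang, Z., He, H.: Solving saddle point problems: a landscape of primal-dual algorithm with larger stepsizes. Journal of Global Optimization, doi:10.1007/s10898-022-01233-0 (2022)
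\bibitem{XJ} Jiang, X.: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization \textbf{26}, 57--95 (2016)
\bibitem{LY} Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms. arXiv:2201.00139 (2022)
\bibitem{MCJH} Ma, Y., Cai, X., Jiang, B., Han, D.: Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984 (2023)
\bibitem{PC} Pock, T., Chambolle, A.: Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In: International Conference on Computer Vision, pp.~1762--1769 (2011)
\bibitem{R} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
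\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
\bibitem{TCP} Tapia-Riera, G., Castera, C., Papadakis, N.: On the Chambolle--Pock method for weakly convex-strongly concave problems. arXiv:2612.33527 (2026)
\bibitem{U} Upadhyaya, M.: The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423 (2026)
\bibitem{ZF} Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control \textbf{6}, 89--108 (1968)
\end{thebibliography}

\end{document}
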